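# The Cost of Cluster-Width in Learning to Assign Degrees of Belief

Claude

*Autonomous unpublished manuscript*

**Abstract** Koriche's exponentiated gradient reasoner learns the probabilities of queries of cluster-width $k$ over $d$ ground atoms, to squared error $\gamma$, with $O(d/\gamma)$ mistakes. Its time per query contains a factor $2^k$. We ask how far this factor can be reduced, for ground query languages whose vertex cover is given to the agent. If beliefs must come from a probability distribution, the base 2 is optimal under the randomized Strong Exponential Time Hypothesis. Otherwise, for every fixed $c\ge1$ and $\log(1/\gamma)=o(k)$, the factor $2^{k/(c+1)+o(k)}$ suffices for $O(d/\gamma^c)$ expected mistakes. Our main result is an unconditional converse for this method. As $k$ grows and then $\gamma$ tends to zero, no fixed family of features, with the range and accuracy that this guarantee uses, has a better exponent than $1/(c+1)$. Finally, we show that features built from past mistakes escape the lower bound. At fixed tolerance, they bring both time and expected mistakes down to $\exp(O(k^{1/3}\log^{2/3}k))$.

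**Keywords** Learning to reason · Online learning · Cluster-width · Exponentiated gradient learning · Lower bounds · Population recovery

## 1 Introduction

Degrees of belief are usually expected to be *coherent*: all of them should be derivable from one probability distribution. Consider a genetic counselor who estimates blood types within a family. She should never judge it more likely that Ann and Mary both have type A than that Ann does. Yet her patients mainly need each estimate to be close to the truth. Accuracy and coherence are different requirements, and they may have different costs.

Koriche (2008) meets both requirements in the *learning to reason* (L2R) framework. His agent, EG-L2R, maintains a distribution over the interpretations of $d$ ground atoms. It applies an exponentiated gradient update whenever its squared error exceeds a tolerance $\gamma$, which happens $O(d/\gamma)$ times. The largest query languages that he shows to be tractable are those of bounded *cluster-width* $k$. For these, the agent enumerates the $2^k$ assignments of a small set of atoms, so it runs in polynomial time when $k=O(\log d)$.

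This study examines how much of that enumeration is necessary. We describe the results for ground queries, with the set of $k$ atoms given to the agent. For quantified queries of bounded arity, the upper bounds hold with $k$ multiplied by a constant, which tends to 1 as the sorts grow.

For coherent agents there is essentially nothing to gain. A short reduction shows that the base 2 is optimal under the randomized Strong Exponential Time Hypothesis. Once coherence is dropped, however, the same learning rule can be run on *partial* interpretations, in which atoms are forgotten at random. Suppose that $\log(1/\gamma)=o(k)$. Forgetting half of the atoms replaces $2^k$ with $2^{k/2+o(k)}$ and keeps the mistake bound $O(d/\gamma)$. More generally, $O(d/\gamma^c)$ expected mistakes are attainable with a factor $2^{k/(c+1)+o(k)}$.

One might hope for better features, such as polynomials, codes, or noisy copies of the world. Our main theorem shows that random forgetting is asymptotically optimal among *all* fixed families of features. Suppose that every interpretation is represented, with error $\epsilon\le1/100$ on every conjunction, by a mixture of $N$ features with values in $[-W,W]$. For large $k$ and $1\le W\le\epsilon k^{1/100}$, we prove that

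$$\frac{\log_2N}{k}\ \ge\ \frac{\ln(1/\tilde\epsilon)}{\ln(W/\epsilon)+\ln(1/\tilde\epsilon)}-k^{-1/25},\qquad\text{where }\tilde\epsilon=\epsilon\,\bigl(9\ln(1/\epsilon)+21\bigr).$$

Random forgetting asymptotically attains this fraction with $\tilde\epsilon$ replaced by $\epsilon$, at error $3\epsilon$. Thus $1/(c+1)$ is the exact limiting exponent for the method.

The restriction to fixed features is necessary. We construct an agent whose features depend on a random sample of its earlier mistakes, and which reduces the exponent to $O(\log^2c/c^2)$ for large $c$. At any fixed tolerance, it handles cluster-width $O(\log^3d/(\log\log d)^2)$ in polynomial time.

Section 2 recalls the framework and isolates the expensive part of a query language. We then treat coherent agents (section 3), fixed features (section 4), and mistake-driven features (section 5). Section 6 compares the results with earlier work, and section 7 lists open questions. Two analytic lemmas are proved in the Appendix.

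## 2 Learning to Reason with Bounded Cluster-Width

### 2.1 The Protocol

An *environment* $\mathcal P$ is a distribution over the interpretations of $d$ ground atoms. In each trial, an oracle selects a query $Q$ from a language $\mathcal Q$, and the agent predicts a value $\hat y\in[0,1]$. Throughout, we write $\tau=\sqrt\gamma$, with $\gamma\in(0,1]$. The trial is a *mistake* if $|\hat y-\mathbf{Pr}_{\mathcal P}(Q)|>\tau$, and the agent is then told $\mathbf{Pr}_{\mathcal P}(Q)$.

The agent may toss coins when it initializes or updates its state. Its prediction is determined by its state and the query. The oracle may inspect the state before choosing each query.

An agent has *mistake bound* $M$ if its expected number of mistakes is at most $M$ for every environment and every oracle. It has *time* $T$ if each trial takes at most $T$ steps, with initialization counted in the first trial. In the upper bounds, arithmetic operations have unit cost.

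**Definition 1** An agent is *coherent* if, in each state reachable under some environment, there is a distribution $\hat{\mathcal P}$ such that its prediction on every $Q\in\mathcal Q$ would be $\mathbf{Pr}_{\hat{\mathcal P}}(Q)$.

The definition does not ask for $\hat{\mathcal P}$ to be stored in any particular form.

### 2.2 The Core of a Query Language

We use the terminology of Koriche (2008). Queries are decomposable conjunctions of quantified literals, and $\mathcal H(Q)$ is the set of ground atoms that instantiate the atoms of $Q$. Two queries are *connected* if they are linked by a chain of queries in which consecutive members share a ground atom. A connected pair $\{F,G\}$ is an *obstruction* if $F\wedge G$ is satisfiable and neither formula entails the other. A language without obstructions is a *cluster language*.

The *obstruction graph* joins every atom of $\mathcal H(F)$ to every atom of $\mathcal H(G)$, loops included, for each obstruction $\{F,G\}$. The language has *cluster-width* at most $k$ if this graph has a vertex cover $\mathcal B$ of size at most $k$. We assume that $\mathcal B$ is given to the agent.

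Two results of Koriche (2008, Theorems 1, 2 and 4) are needed. First, EG-L2R makes at most $d\ln2/(2\gamma)$ mistakes on any language. Second, on a cluster language, its time is polynomial in $d$, $1/\gamma$ and the largest query size.

Let $\mathcal C_k$ be the language of all satisfiable conjunctions of ground literals over $k$ atoms. Its cluster-width is at most $k$. We identify a conjunction with its set of literals, and write $Q(x)\in\{0,1\}$ for its truth value in $x\in\{0,1\}^k$.

**Proposition 1** *Let $\mathcal Q$ have a vertex cover $\mathcal B$ of size at most $k$. If $\mathcal Q$ is ground, put $k'=k$. Otherwise, suppose that arities are at most a constant $a$ and that every sort has at least $\nu$ constants, and put $k'=\lfloor k(1+2(a+1)^a/\nu)\rfloor$. An agent for $\mathcal C_{k'}$ with mistake bound $M$ and time $T$ yields an agent for $\mathcal Q$ with mistake bound $M+d\ln2/(2\gamma)$. Its time is $T$ plus a polynomial in $d$, $1/\gamma$ and the largest query size.*

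*Proof* Call $Q$ a *core* query if $\mathcal H(Q)\subseteq\mathcal B$. Every obstruction contains a core query, since otherwise one of its edges would be uncovered. The other queries therefore form a cluster language, and we pass them to EG-L2R.

List the quantified atoms whose instances all lie in $\mathcal B$, or just the atoms of $\mathcal B$ if $\mathcal Q$ is ground. Up to renaming of variables, a ground atom is an instance of at most $(a+1)^a$ atomic patterns, each with two choices of quantifier. A pattern with a variable has at least $\nu$ instances. Hence the list has at most $k'$ entries.

The environment induces a distribution on the truth values of these entries. Each core query is a conjunction of literals over them, so it can be passed to the agent for $\mathcal C_{k'}$. A conjunction containing two opposite literals is answered with 0. □

It thus suffices to study $\mathcal C_k$, for both upper and lower bounds.

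## 3 Coherent Agents

We use two standard hypotheses, both for bounded-error randomized algorithms.

- The *Strong Exponential Time Hypothesis* (SETH) states that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas on $k$ variables cannot be decided in time $O(2^{(1-\delta)k})$ (Impagliazzo & Paturi, 2001).
- *Gap-ETH* states that, for some $\rho,\delta>0$, time $O(2^{\delta k})$ does not suffice to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies more than a fraction $\rho$ of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

The following reduction is in the tradition of hardness proofs for proper learning and synthetic data (Pitt & Valiant, 1988; Ullman & Vadhan, 2011).

**Theorem 1** *Consider a coherent agent for the languages $\mathcal C_k$, with mistake bound $M\ge1$ and time $T$.*

1. *Under SETH, there is no $\delta>0$ such that $MT\le2^{(1-\delta)k}\,\mathrm{poly}(k,1/\gamma)$.*
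2. *Under Gap-ETH, there is a constant $\gamma>0$ at which $MT=2^{o(k)}$ is impossible.*

*Proof* Given a CNF formula with $m$ non-tautological clauses, let $Q_1,\dots,Q_m$ be their negations. While the agent would predict more than $\tau$ on some $Q_j$, present that query and answer 0.

If the formula is satisfiable, these answers agree with an environment concentrated on one of its models. With probability at least $2/3$, the process then stops within $3M$ mistakes. The final state corresponds to a distribution $\hat{\mathcal P}$ such that the conditions

$$\mathbf{Pr}_{\hat{\mathcal P}}(F)>0,\qquad\sum_{j=1}^m\mathbf{Pr}_{\hat{\mathcal P}}(Q_j\wedge F)\le\tau m\,\mathbf{Pr}_{\hat{\mathcal P}}(F)$$

hold for $F=\top$. If they hold for $F$, then by additivity they hold for $F\wedge A$ or for $F\wedge\neg A$, where $A$ is the next atom. We find out which by evaluating $O(m)$ predictions on copies of the final state. After $k$ steps, $F$ is an assignment that falsifies at most $\tau m$ clauses.

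We abort if the bounds on mistakes or time are exceeded, and we verify the assignment at the end. The total time is $MT\,\mathrm{poly}(k,m)$. For the first claim, take $\tau=1/(2m)$ and note that an $r$-CNF formula has $O(k^r)$ distinct clauses. For the second, take $\tau=\rho$. □

## 4 Exponentiated Gradient with Fixed Features

EG-L2R treats every interpretation as a feature of the query. We now allow any other family of features.

### 4.1 Feature Systems

**Definition 2** A *feature system* of *size* $N$, *range* $W\ge1$ and *error* $\epsilon$ for $\mathcal C_k$ consists of functions $b_1,\dots,b_N:\mathcal C_k\to[-W,W]$, together with a distribution $a_x$ on $\{1,\dots,N\}$ for each $x\in\{0,1\}^k$, such that

$$\Bigl|\sum_ja_x(j)\,b_j(Q)-Q(x)\Bigr|\le\epsilon\qquad\text{for all }x\text{ and }Q.$$

No efficiency is required of the maps $b_j$ or $a_x$. Signed weights are covered too. If the weights have $\ell_1$ norm at most $U$ and the features are bounded by $U'$, adjoining negated features and rescaling gives a system of range $UU'$. The system used by EG-L2R has $N=2^k$, $W=1$ and $\epsilon=0$.

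Figure 1 gives a standard form of the exponentiated gradient rule (Kivinen & Warmuth, 1997). We write $D$ for relative entropy in nats.

**Fig. 1** Exponentiated gradient over features

> **Input:** tolerance $\gamma=\tau^2$, range $W$, prior $p_0$ on the features
>
> **Initialization:** set $p=p_0$ and $\eta=\tau/(2W^2)$
>
> **Trials:** compute the vector $b\in[-W,W]^N$ of feature values of the query, and predict $\hat y=\langle p,b\rangle$ clipped to $[0,1]$. After a mistake with feedback $y$, put $s=\mathrm{sign}(y-\hat y)$, multiply each $p(j)$ by $e^{\eta sb(j)}$, and normalize.

**Lemma 1** *Suppose that the algorithm has made $M\ge1$ mistakes. Let $q$ be a distribution on the features for which $|\langle q,b\rangle-y|$ has average at most $\tau/2$ over these mistakes. Then $M<8W^2D(q\|p_0)/\gamma$.*

*Proof* On a mistake, $s(y-\langle p,b\rangle)>\tau$. By Hoeffding's lemma, the update decreases $D(q\|p)$ by at least

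$$\eta s\langle q-p,b\rangle-\frac{\eta^2W^2}{2}\ >\ \eta\bigl(\tau-|\langle q,b\rangle-y|\bigr)-\frac{\eta^2W^2}{2}.$$

The total decrease exceeds $M(\eta\tau-\eta^2W^2)/2=M\gamma/(8W^2)$, and it is at most $D(q\|p_0)$. □

For a system of error at most $\tau/2$, we may take $q=\mathbf E_{x\sim\mathcal P}\,a_x$. With a uniform prior, the agent maintains $N$ weights and makes at most $8W^2\ln N/\gamma$ mistakes. The question is how small $N$ can be for a given $W$.

### 4.2 Partial Interpretations

Suppose that an interpretation falsifies $t$ literals of a query, and that each atom is retained with probability $\mu$. The number of violations that remain visible has the binomial law $\mathrm{Bin}(t,\mu)$. From this number, we wish to estimate the indicator $[t=0]$.

**Definition 3** A *decoder* of *rate* $\mu$, *depth* $w$, *range* $W$ and *error* $\epsilon$ is a function $g:\mathbb N\to[-W,W]$ such that

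$$\bigl|\mathbf E\,g(\mathrm{Bin}(t,\mu))-[t=0]\bigr|\le\epsilon\qquad\text{for }t=0,\dots,w.$$

Decoders are the linear estimators of lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013). When one exists, it can be found by a linear program in $w+1$ variables. The first part of the next lemma is due, in dual form, to Polyanskiy et al. (2017).

**Lemma 2** *Let $0<\epsilon\le1/3$.*

1. *For every $c\ge1$ and every $w$, there is a decoder of rate $1/(c+1)$, depth $w$, range $\epsilon^{1-c}$ and error $\epsilon$.*
2. *Let $0<\mu\le1/2$ and $L=\log_2(1/\epsilon)$. There is a decoder of rate $\mu$, depth $\lceil L/\mu\rceil$, range $\exp(O(L\mu^{-1/2}\ln(1/\mu)))$ and error $\epsilon$.*

*Example 1* At rate $1/2$, the function $g(s)=(-1)^s$ is a decoder with no error. Consider a partial interpretation in which $\mathsf{Blood}(\mathsf{Ann},\mathsf A)$ and $\mathsf{Blood}(\mathsf{Mary},\mathsf A)$ are both retained and both false. It gives the value $-1$ to each atom and $+1$ to their conjunction. A hypothesis with too much weight on this feature commits the error that our counselor was meant to avoid.

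**Lemma 3** *Given a decoder of rate $\mu$, depth $w$, range $W\ge1$ and error $\epsilon\in(0,1]$, put $\lambda=\ln(2W/\epsilon)$ and $R=\lceil6kW^2/\epsilon^2\rceil$. One can sample at most*

$$R\cdot2^{\mu k+\sqrt{2\mu k\lambda}+\lambda}$$

*features of range $W$ that, with probability at least $3/4$, form a system of error $3\epsilon$ for the conjunctions of at most $w$ literals. They have a prior $p_0$ such that $D(q\|p_0)\le k\ln2$ for every mixture $q$ of the $a_x$.*

*Proof* Draw independent sets of atoms $S_1,\dots,S_R$, including each atom with probability $\mu$. Replace any set of size greater than $\mu k+\sqrt{2\mu k\lambda}+\lambda$ with the empty set. By Bernstein's inequality, a given set is replaced with probability at most $e^{-\lambda}$.

There is one feature for each pair $(i,\sigma)$ with $\sigma\in\{0,1\}^{S_i}$. Its value on $Q$ is $g(s)$, where $s$ counts the literals of $Q$ falsified by $\sigma$. The distribution $a_x$ chooses $i$ uniformly and takes $\sigma=x|_{S_i}$. If $V$ is the set of atoms at which $x$ violates $Q$, the resulting estimate of $Q(x)$ is

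$$\frac1R\sum_{i=1}^Rg(|S_i\cap V|).$$

For $|V|\le w$, its expectation is within $\epsilon+2We^{-\lambda}=2\epsilon$ of $[V=\varnothing]$. By Hoeffding's inequality, it deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-3k}$. There are at most $2^k$ sets $V$, and $2^{k+1}e^{-3k}\le1/4$.

Finally, take $p_0(i,\sigma)=2^{-|S_i|}/R$. Any mixture $q$ satisfies $q(i,\sigma)\le1/R\le2^kp_0(i,\sigma)$. □

**Theorem 2** *For every fixed $c\ge1$, there is an agent for $\mathcal C_k$ with mistake bound $O(k/\gamma^c)$ and time*

$$2^{k/(c+1)+O(\sqrt{k\ln(2/\gamma)})}\,\mathrm{poly}(k,1/\gamma).$$

*Proof* Apply Lemmas 2(1) and 3 with $w=k$, $\epsilon=\tau/6$ and $W=\epsilon^{1-c}$, and run the algorithm of Figure 1. Restart with fresh features after every $\lceil8W^2k\ln2/\gamma\rceil$ mistakes. By Lemma 1, a restart occurs only if the sampling failed, which has probability at most $1/4$. So the expected number of runs is at most $4/3$. The time per trial is the number of features multiplied by a polynomial. □

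### 4.3 The Lower Bound

We now show that every feature system contains a decoder, whose rate is the number of bits that the system keeps per atom.

The intuition is as follows. A feature drawn from $a_x$ carries at most $\log_2N$ bits about $x$, so it can make only about $\log_2N$ atoms nearly certain. It may also carry weaker evidence about all the other atoms. In a long conjunction, however, a few violations on uncertain atoms are lost among the fluctuations of the true literals. Only violations on nearly certain atoms remain visible.

**Lemma 4** *There is an absolute constant $k_0$ with the following property. Suppose that $k\ge k_0$, that $\mathcal C_k$ has a feature system of size $N$, range $W$ and error $\epsilon$, and that*

$$\mu:=\frac{\log_2N}{k}+k^{-1/25}\le\frac12.$$

*Then there is a decoder of rate $\mu$, depth $\lfloor k^{1/40}\rfloor$, range $W$ and error $\epsilon+O(Wk^{-1/20})$, with an absolute implied constant.*

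*Proof* Set $b_j(Q)=0$ for unsatisfiable conjunctions, so that Definition 2 holds for them as well. Put

$$r=\lceil k^{1/5}\rceil,\qquad n_0=\lceil k^{3/5}\rceil,\qquad\delta=k^{-1/20}.$$

Draw $X$ uniformly from $\{0,1\}^k$, and draw $J$ from $a_X$. Given $(X,J)$, let $\ell_1,\ell_2,\dots$ be independent and uniform among the $k$ literals true in $X$. Entropies below are in bits.

*Step 1: making the literals nearly independent.* We use the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Let

$$H_n=H(\ell_{n+1}\mid J,\ell_1,\dots,\ell_n).$$

By exchangeability, this sequence is nonincreasing. It lies between $\log_2k$ and $\log_2k+1$. Hence $\sum_{n<n_0}(H_n-H_{n+r})\le r$, and we may fix $n<n_0$ with $H_n-H_{n+r}\le r/n_0$.

Put $V=(J,\ell_1,\dots,\ell_n)$. Given $V=v$, each later literal has the law

$$\pi_v(\ell)=\frac1k\,\mathbf{Pr}[X\models\ell\mid V=v].$$

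The relative entropy of the conditional law of $(\ell_{n+1},\dots,\ell_{n+r})$ with respect to $\pi_v^{\otimes r}$, averaged over $v$, equals

$$\sum_{i=0}^{r-1}(H_n-H_{n+i})\le\frac{r^2}{n_0}.$$

By the inequalities of Pinsker and Jensen, the average total variation distance between these two laws is $O(k^{-1/10})$.

*Step 2: few atoms are nearly certain.* The variable $V$ takes at most $N(2k)^n$ values. Call a value *typical* if its probability is at least $1/(kN(2k)^n)$. Then $V$ is typical with probability at least $1-1/k$. For typical $v$, every interpretation has conditional probability at most $2^{-k}kN(2k)^n$, so

$$H(X\mid V=v)\ge k-\log_2N-O(k^{3/5}\log k).$$

Call an atom *settled* if one of its two literals has conditional probability less than $\delta$. A settled atom has entropy $O(\delta\log(1/\delta))$. By subadditivity of entropy, the fraction of settled atoms is at most

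$$\frac{\log_2N}{k}+O(k^{-1/20}\log k)\le\mu.$$

Let $\bar\pi_v(\ell)=\pi_v(\neg\ell)$ be the law of a negated literal. It gives mass $1/k$ to each atom, and hence mass at least $1-\mu$ to the unsettled atoms. Let $\beta_v$ be its normalized restriction to those atoms. Then

$$\bar\pi_v=\mu\,\alpha_v+(1-\mu)\,\beta_v\tag{1}$$

for some distribution $\alpha_v$. On unsettled atoms we have $\beta_v(\ell)\le2/k$ and $\pi_v(\ell)\ge\delta/k$. Therefore

$$\beta_v\le(2/\delta)\,\pi_v.\tag{2}$$

*Step 3: hiding the other violations.* Fix $t\le k^{1/40}$ and consider

$$Q^{(t)}=\neg\ell_{n+1}\wedge\dots\wedge\neg\ell_{n+t}\wedge\ell_{n+t+1}\wedge\dots\wedge\ell_{n+r}.$$

This query is true in $X$ exactly when $t=0$. Given $X$, it is independent of $J$. Definition 2 thus yields

$$\bigl|\mathbf E\,b_J(Q^{(t)})-[t=0]\bigr|\le\epsilon.\tag{3}$$

We modify this expectation in three ways.

First, given $V=v$, draw the $r$ literals independently, $t$ of them from $\bar\pi_v$ and $r-t$ from $\pi_v$. Since $J$ is part of $V$, Step 1 bounds the change by $O(Wk^{-1/10})$.

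Second, discard the contribution of atypical values of $V$. The change is at most $W/k$. By (1), we may now regard $\mathrm{Bin}(t,\mu)$ of the first $t$ literals as drawn from $\alpha_v$, and the others as drawn from $\beta_v$.

Third, replace the draws from $\beta_v$ with draws from $\pi_v$, one at a time. A conjunction does not depend on the order of its literals. So we may shuffle the draw being replaced with the last $r-t$ draws, keeping all other literals fixed. The shuffled tuple has length $r'=r-t+1\ge r/2$, and its density with respect to $\pi_v^{\otimes r'}$ is

$$(l_1,\dots,l_{r'})\longmapsto\frac1{r'}\sum_{i=1}^{r'}\frac{\beta_v(l_i)}{\pi_v(l_i)}.$$

This density has mean 1 and, by (2), variance at most $4/(\delta r)$. One replacement therefore changes the expectation by at most $2W/\sqrt{\delta r}$. All replacements together change it by at most $2Wt/\sqrt{\delta r}\le2Wk^{-1/20}$.

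Now let $G_s$ be the conjunction of $s$ draws from $\alpha_V$ and $r-s$ draws from $\pi_V$, all independent given $V$. Define

$$g(s)=\mathbf E\bigl([V\text{ is typical}]\cdot b_J(G_s)\bigr)$$

for $s\le r$, and $g(s)=0$ otherwise. This function is bounded by $W$ and does not depend on $t$. After the three modifications, the expectation in (3) is exactly $\mathbf E\,g(\mathrm{Bin}(t,\mu))$. □

What remains is a one-dimensional problem, which has been studied in population recovery (Polyanskiy et al., 2017; De et al., 2020). We need a version with finite depth. Recall that $\tilde\epsilon=\epsilon(9\ln(1/\epsilon)+21)$, and note that $\epsilon<\tilde\epsilon<1$ for $0<\epsilon\le1/100$.

**Lemma 5** *Let $0<\epsilon\le1/100$. If a decoder has rate $\mu\in(0,1)$, depth $w\ge1$, range $W$ and error $\epsilon'$, with $\epsilon'+W/\sqrt w\le2\epsilon$, then $W/\epsilon\ge\tilde\epsilon^{\,-(1-\mu)/\mu}$.*

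**Theorem 3** *There is an absolute constant $k_1$ such that, for $k\ge k_1$, $0<\epsilon\le1/100$ and $1\le W\le\epsilon k^{1/100}$, every feature system for $\mathcal C_k$ of size $N$, range $W$ and error $\epsilon$ satisfies*

$$\frac{\log_2N}{k}\ \ge\ \frac{\ln(1/\tilde\epsilon)}{\ln(W/\epsilon)+\ln(1/\tilde\epsilon)}-k^{-1/25}.$$

*Proof* Define $\mu$ as in Lemma 4. The fraction on the right is at most $1/2$, so we may assume $\mu\le1/2$. Lemma 4 gives a decoder of depth $w=\lfloor k^{1/40}\rfloor$ whose error $\epsilon'$ satisfies

$$\epsilon'+W/\sqrt w\le\epsilon+O(Wk^{-1/80})\le\epsilon\bigl(1+O(k^{-1/400})\bigr)\le2\epsilon.$$

Lemma 5 then gives $(1-\mu)/\mu\le\ln(W/\epsilon)/\ln(1/\tilde\epsilon)$. Solving for $\mu$ proves the claim. □

**Corollary 1** *Fix $c\ge1$, $C\ge1$ and $\delta>0$. For every sufficiently small $\epsilon>0$ and all sufficiently large $k$, any feature system for $\mathcal C_k$ of error $\epsilon$ and range $C\epsilon^{1-c}$ has size at least $2^{(1/(c+1)-\delta)k}$.*

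*Proof* As $\epsilon\to0$, the ratio $\ln(1/\tilde\epsilon)/\ln(1/\epsilon)$ tends to 1. So the fraction in Theorem 3 tends to $1/(c+1)$. □

The systems behind Theorem 2 thus have the optimal exponent for every $c$. In particular, $\sqrt2$ is the limiting base for features of bounded range.

## 5 Mistake-Driven Features

The lower bound rests on long queries that are nearly satisfied. An agent that remembers its mistakes can turn long queries to its advantage, since an interpretation that satisfies one is known on many atoms.

We store a few mistaken queries, called *anchors*, and let each feature guess which anchors are true. The literals of those anchors are then deleted from later queries. Guessing positive examples to shorten the problem is an idea from agnostic learning with independent samples (Chen et al., 2026; see also Diakonikolas et al., 2025). Here the queries are adversarial, so the agent supplies the randomness.

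**Theorem 4** *Let $0<\mu\le1/2$ and $E=\mu^{-1/2}\ln(1/\mu)\ln(2/\gamma)$. There is an agent for $\mathcal C_k$ with mistake bound $k\,e^{O(E)}$ and time $\mathrm{poly}(k)\,e^{O(\mu k+E)}$. The implied constants are absolute.*

*Proof* Put

$$\epsilon=\tau/12,\quad L=\log_2(1/\epsilon),\quad w=\lceil L/\mu\rceil,\quad u=\lceil k/w\rceil,\quad B=\lceil8u/\tau\rceil.$$

The agent works in runs. At the start of a run, it uses Lemmas 2(2) and 3 to sample $N$ features $b_j$ of range $W=e^{O(E)}$. With probability at least $3/4$, they have error $\tau/4$ on all conjunctions of at most $w$ literals.

A run consists of $B$ blocks of $m$ mistakes each, where $m$ is fixed below. When block $n$ ends, the agent chooses one of its $m$ mistaken queries uniformly as the anchor $Z_n$. For $A\subseteq\{1,\dots,B\}$, let $K_{A,n}$ be the set of literals in the anchors $Z_i$ with $i\in A$ and $i<n$.

The agent applies Figure 1, with a uniform prior, to the features $(A,j)$ with $|A|\le u$. During block $n$, the value of $(A,j)$ on $Q$ is

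$$\begin{cases}b_j(Q\setminus K_{A,n})&\text{if }Q\setminus K_{A,n}\text{ has at most }w\text{ literals},\\0&\text{otherwise.}\end{cases}$$

The number $N'$ of these features is at most $(eB/u)^uN$. Since $uL\le\mu k+L$, we have $\ln N'=O(\mu k+\ln k+E)$, which gives the time bound. Take $m=\lceil8W^2\ln N'/(\gamma B)\rceil$. A complete run then contains $Bm\le k\,e^{O(E)}$ mistakes. It remains to show that, whatever happened earlier, a run is completed with probability at most $3/4$.

For each interpretation $x$, build a set $A_x$ as the anchors arrive. Insert $n$ if $x\models Z_n$ and $Z_n$ has more than $w$ literals outside $K_{A_x,n}$. All collected literals are true in $x$, and there are only $k$ such literals. Hence $|A_x|\le u$. Define

$$e_n(Q)=\mathbf{Pr}_{x\sim\mathcal P}\bigl[x\models Q\text{ and }Q\text{ has more than }w\text{ literals outside }K_{A_x,n}\bigr].$$

The function $e_n$ depends only on the anchors chosen before block $n$. Summing over the completed blocks, we obtain

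$$\sum_ne_n(Z_n)=\mathbf E_{x\sim\mathcal P}|A_x|\le u.$$

Let $\bar e_n$ be the average of $e_n$ over the mistakes of block $n$, or 0 if the block is never completed. The anchor is drawn after the block ends, so the conditional expectation of $e_n(Z_n)$ is $\bar e_n$. It follows that $\mathbf E\sum_n\bar e_n\le u$. By Markov's inequality, with probability at least $1/2$,

$$\sum_n\bar e_n\le2u\le\tau B/4.\tag{4}$$

Suppose that the sampling succeeds, that (4) holds, and that the run is completed. Let $q$ be the law of $(A_x,j)$, where $x\sim\mathcal P$ and $j\sim a_x$. Consider a query $Q$ in block $n$ and an interpretation $x$.

- If $Q\setminus K_{A_x,n}$ has at most $w$ literals, the features estimate its truth value within $\tau/4$. This truth value equals $Q(x)$, because the deleted literals are true in $x$.
- Otherwise the estimate is 0, which is wrong only if $x\models Q$.

So the error of $q$ on $Q$ is at most $\tau/4+e_n(Q)$. By (4), its average over the run is at most $\tau/2$. Lemma 1 gives $Bm<8W^2\ln N'/\gamma$, contradicting the choice of $m$.

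A run is therefore completed with probability at most $1/4+1/2$, and the expected number of runs is at most 4. □

**Corollary 2** *The following bounds are attainable for $\mathcal C_k$.*

1. *For every sufficiently large fixed $c$: mistake bound $O(k/\gamma^c)$ and time $2^{O(k\log^2c/c^2)}\mathrm{poly}(k,1/\gamma)$, with an absolute constant in the exponent.*
2. *For fixed $\gamma$: mistake bound $O(k^{1.01})$ and time $\exp(O(k(\log\log k/\log k)^2))$.*
3. *For fixed $\gamma$: mistake bound and time $\exp(O(k^{1/3}\log^{2/3}k))$.*

*Proof* Take, respectively, $\mu=C\log^2c/c^2$, $\mu=C_\gamma(\log\log k/\log k)^2$ and $\mu=(\log k/k)^{2/3}$, with sufficiently large constants $C$ and $C_\gamma$. □

The first two items lie below the limit for fixed features. For the first, compare Corollary 1. For the second, Theorem 3 shows that a system of error $1/100$ with $W^2\le k^{0.01}$ has size $\exp(\Omega(k/\log k))$.

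By Proposition 1, the third item gives bounds polynomial in $d$ and the query size up to cluster-width $O(\log^3d/(\log\log d)^2)$, for bounded arity. The degree of the polynomial depends on $\gamma$.

## 6 Related Work

### 6.1 Learning to Reason

Koriche (2008) introduced the protocol, the languages and the $2^k$ algorithm studied here. Theorem 1 shows that, under SETH, no coherent agent has a better base. His agent discovers a vertex cover online, whereas ours receive one. Shen et al. (2026) study a closely related protocol for database selectivity estimation. Their results bound regret, while our concern is the running time needed for a given mistake bound.

### 6.2 Private Release of Marginals

Mistake-bounded learners for conjunction probabilities underlie private multiplicative weights (Hardt & Rothblum, 2010), and the closest earlier algorithms come from that area. Thaler et al. (2012) use polynomial approximation to handle all conjunctions, at constant error, in time $\exp(\tilde O(\sqrt k))$. Chandrasekaran et al. (2014) run multiplicative weights on low-weight polynomials in place of distributions. They obtain polynomially many updates in time $\exp(k/\log^{0.99}k)$, and prove limitations for low-weight polynomials.

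The idea of changing the features, and the general shape of the trade-off in Theorem 2, are therefore theirs. We determine its limiting exponent, for arbitrary features. Corollary 2(2) improves their running time, by a mechanism that Theorem 3 shows to be unavailable to fixed features of small polynomial range.

For arbitrary features of unrestricted range, approximate rank gives $N\ge2^{\Omega(\sqrt k)}$ (Klivans & Sherstov, 2010). Product trade-offs for disjointness also occur in Merlin–Arthur communication (Klauck, 2003). Neither result identifies the constant in the exponent.

### 6.3 Population Recovery and Agnostic Learning

In lossy population recovery, the erasure of coordinates is part of the problem. Its sample complexity, including the transition at rate $1/2$, was determined up to logarithmic factors by Polyanskiy et al. (2017). Lemmas 2(1) and 5 follow their complex-analytic method. The new step is Lemma 4, which shows that a freely designed encoding does no better than erasure.

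The exponent $1/3$ originates in the DNF algorithm of Klivans & Servedio (2004). It was obtained for private release with accuracy on most queries by Hardt et al. (2012), and for agnostic learning of conjunctions by Diakonikolas et al. (2025) and Chen et al. (2026). These last three results assume a fixed distribution over queries or examples. Theorem 4 handles adversarial sequences and gives a whole trade-off between time and mistakes, with the exponent $1/3$ at one end.

## 7 Conclusions

The cost of cluster-width depends on what the agent's hypotheses may be. For coherent agents, the base is 2 under SETH. For fixed feature systems with the range that guarantees $O(k/\gamma^c)$ mistakes, the limiting base is exactly $2^{1/(c+1)}$. For large $c$, features drawn from past mistakes do strictly better.

Theorem 3 constrains representations, and hence the guarantee of Lemma 1. It does not bound the mistakes that a particular agent actually makes, and we prove no lower bound for unrestricted agents. It remains open whether such agents can attain $O(k/\gamma)$ mistakes with a base below $\sqrt2$. We also do not know whether Theorem 4 can be derandomized, or whether its exponent $1/3$ can be improved.

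## Appendix

For a power series $f(\zeta)=\sum_tf_t\zeta^t$, write $\|f\|=\sum_t|f_t|$ and $\tilde f(z)=f(1-\mu+\mu z)$. If $\|f\|$ is finite and $g$ is bounded, then

$$\sum_tf_t\,\mathbf E\,g(\mathrm{Bin}(t,\mu))=\sum_s\tilde f_s\,g(s).\tag{5}$$

Put $\xi(\zeta)=(1+\zeta)/(1-\zeta)$ and $\kappa=(1-\mu)/\mu$. The map $\xi$ sends the unit disc onto the right half-plane, and $\xi(0)=1$. Moreover,

$$\xi(1-\mu+\mu z)=\frac{2}{\mu(1-z)}-1.$$

For $z\ne1$, the real part of this expression equals $\kappa$ exactly when $|z|=1$, and exceeds $\kappa$ when $|z|<1$.

*Proof of Lemma 2* (1) The case $c=1$ is Example 1. Let $c>1$, so that $\kappa=c$, and put $W=\epsilon^{1-c}$. By (5) and linear programming duality, the decoder exists provided that

$$|f(0)|\le\epsilon\|f\|+W\|\tilde f\|$$

for every real polynomial $f$ of degree at most $w$. The function $f\circ\xi^{-1}$ is bounded and analytic on the strip $0\le\mathrm{Re}\,\xi\le c$. Its modulus is at most $\|f\|$ on the left boundary and at most $\|\tilde f\|$ on the right. Hadamard's three-lines theorem gives

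$$|f(0)|\le\|f\|^{1-1/c}\|\tilde f\|^{1/c}=(\epsilon\|f\|)^{1-1/c}(W\|\tilde f\|)^{1/c}\le\epsilon\|f\|+W\|\tilde f\|.$$

(2) Let $w=\lceil L/\mu\rceil$. We use the following consequence of Buhrman et al. (1999). For $2^{-w}\le\epsilon\le1/3$, there is a polynomial $P$ of degree $O(\sqrt{w\log(1/\epsilon)})$ with $|P(t)-[t=0]|\le\epsilon$ for $t=0,\dots,w$.

Choose an integer bound $n=O(L/\sqrt\mu)$ on its degree, with $L\le n\le w$, and write $P(t)=\sum_{j\le n}\Delta_j\binom tj$. The coefficient $\Delta_j$ is the $j$th finite difference of $P$ at 0, so $|\Delta_j|\le2^{j+1}$. Define

$$g(s)=\sum_{j\le n}\Delta_j\,\mu^{-j}\binom sj$$

for $s\le w$, and $g(s)=0$ otherwise. Since $\mathbf E\binom{\mathrm{Bin}(t,\mu)}j=\mu^j\binom tj$, we have $\mathbf E\,g(\mathrm{Bin}(t,\mu))=P(t)$ for $t\le w$. Finally, $w/n\le2/\mu$, so

$$|g(s)|\le2(2/\mu)^n(ew/n)^n\le2(4e/\mu^2)^n.\qquad\square$$

*Proof of Lemma 5* Let $a=\ln(1/\tilde\epsilon)$ and $\Lambda=3a+7$. Since $0<a\le\ln(1/\epsilon)$, we have $\tilde\epsilon\ge3\epsilon\Lambda$. On the open unit disc, consider

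$$f(\zeta)=(1-\zeta)^2e^{-a\xi(\zeta)},\qquad f'(\zeta)=-\bigl(2(1-\zeta)+2a\bigr)e^{-a\xi(\zeta)}.$$

The properties of $\xi$ give

$$f(0)=\tilde\epsilon,\qquad|f'|\le2a+4,\qquad|\tilde f(0)|\le\tilde\epsilon^{\,\kappa},\qquad|\tilde f'|\le(2a+4)\,\tilde\epsilon^{\,\kappa}.$$

If a power series $h$ satisfies $|h'|\le C$ on the disc, Parseval's identity gives $\sum_tt^2|h_t|^2\le C^2$. By the Cauchy–Schwarz inequality, $\sum_{t\ge1}|h_t|\le1.3\,C$ and $\sum_{t>w}|h_t|\le C/\sqrt w$. Applying this to $f$ and $\tilde f$ yields

$$\|f\|\le\Lambda,\qquad\sum_{t>w}|f_t|\le\Lambda/\sqrt w,\qquad\|\tilde f\|\le\Lambda\,\tilde\epsilon^{\,\kappa}.$$

Let $g$ be the decoder. By (5),

$$f(0)=\sum_tf_t\bigl([t=0]-\mathbf E\,g(\mathrm{Bin}(t,\mu))\bigr)+\sum_s\tilde f_s\,g(s).$$

The factor multiplying $f_t$ has modulus at most $\epsilon'$ for $t\le w$, and at most $W$ for $t>w$. Hence

$$3\epsilon\Lambda\le\tilde\epsilon\le\Lambda\bigl(\epsilon'+W/\sqrt w+W\tilde\epsilon^{\,\kappa}\bigr)\le\Lambda\bigl(2\epsilon+W\tilde\epsilon^{\,\kappa}\bigr),$$

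and so $W/\epsilon\ge\tilde\epsilon^{\,-\kappa}$. □
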